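\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ih}{\hat{\mathfrak{I}}}
\newcommand{\M}{\mathcal{M}_p}
\newcommand{\Risk}{\mathcal{R}}

\title{Two Points Go a Long Way:\\ Minimax Variance Reduction for Monotone Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antithetic variates and Latin hypercubes never increase the variance of a monotone integrand. We determine how much reduction can be guaranteed. For bounded monotone functions of $p$ variables evaluated at $d$ points, we find both the minimax variance and the amount by which it falls below that of independent sampling, up to universal constants and for all $d$ and $p$. The lower bounds hold for every unbiased linear rule and are matched by exchangeable samples with equal weights. In particular: i) the best guaranteed relative reduction has order $(\log p)^2/p$ throughout the range $2\le d\le p^{\log p}$; ii) a new antithetic pair attains this order, while the classical pair guarantees at most $1/p$; iii) removing a fixed fraction of the worst-case variance takes $p^{\Theta(\sqrt p)}$ points; and iv) for $d\ge 2^p$ the minimax variance has order $p^{-1/2}d^{-1-1/p}$.
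\end{abstract}
{\it Keywords: Antithetic variables, Digital nets, Latin hypercube, Minimax variance, Monotone functions}

\section{Introduction}

Let $\mathfrak I(f)$ be the integral of $f$ over $[0,1]^p$, and estimate it by the average $\Ih_d(f)$ of $f$ at $d$ exchangeable uniform points. Then
\begin{equation}\label{var}
d\,\Var\,\Ih_d(f)=\Var f+(d-1)\,\Cov\big(f(\mathbf X_1),f(\mathbf X_2)\big).
\end{equation}
Antithetic sampling seeks a joint law that makes the covariance negative without detailed knowledge of $f$. The usual assumption is that $f$ is monotone in each coordinate.

\begin{example}[Antithetic pair]
The pair $(\mathbf U,\mathbf 1-\mathbf U)$, which goes back to Hammersley and Morton (1956), has nonpositive covariance for every monotone $f$. When $p=1$ it minimizes the covariance for all such $f$ simultaneously.
\end{example}

\begin{example}[Independent replications]\label{ex:rep}
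Fill the $p$ columns of the $d\times p$ sample matrix with independent copies of a negatively dependent uniform vector. Latin hypercubes (McKay, Beckman and Conover, 1979) and iterated Latin hypercubes (Craiu and Meng, 2005) have this form. For both, the covariance in \eqref{var} is nonpositive when $f$ is monotone.
\end{example}

Casarin, Craiu, Frattarolo and Robert (2021) unify many choices of the vector in Example \ref{ex:rep} and rank them by measures of concordance. They close by asking for a theory of the variance reductions that different constructions deliver, and suggest orthogonal arrays as a way to reach interactions between coordinates. The monotonicity theorems above give only the sign of the reduction. We ask for its size: how much does monotonicity guarantee, under the best possible construction? We allow the competitors to use arbitrary weights.

\begin{definition}[Rules and designs]
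A \emph{rule} of size $d$ is an estimator $\Ih_d(f)=\sum_{i=1}^dW_if(\mathbf X_i)$ that is unbiased for every bounded Borel $f$. The nodes $\mathbf X_i$ and the real weights $W_i$ are random, their joint law does not depend on $f$, and $\E\sum_i|W_i|<\infty$. A \emph{design} is a rule with $W_i=1/d$ and exchangeable nodes.
\end{definition}

Rules include importance sampling, stratified sampling with any allocation and randomized quasi-Monte Carlo (see Owen, 2026). An equal-weight rule becomes a design once its nodes are shuffled, and we do this without further mention.

\begin{definition}[Risk]
Let $\M$ be the set of coordinatewise nondecreasing Borel functions $f:[0,1]^p\to[0,1]$. The \emph{risk} of a rule is
\[
\Risk=4d\sup_{f\in\M}\Var\,\Ih_d(f),
\]
and $V(d,p)$ is the infimum of $\Risk$ over rules of size $d$.
\end{definition}

Independent sampling has risk $1$, so $1-V(d,p)$ is the best relative reduction of the worst-case variance. Throughout, $c$ and $C$ are positive universal constants whose values may change, and $\asymp$ means equality up to such constants.

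\begin{theo}[Minimax variance]\label{main}
Let $p\ge1$ and $d\ge2$, and let $K$ be the least positive integer with $\binom{p+K}{K}\ge d$. Put
\[
\Delta=\min\Big\{1,\frac{(K+\log 2p)^2}{p}\Big\},\qquad
\Lambda=\min\Big\{1,\frac{\sqrt p}{K}\Big\}.
\]
\begin{itemize}
\item[(a)] Every rule of size $d$ has $\Risk\ge1-C\Delta$ and $\Risk\ge c\Lambda$.
\item[(b)] Some design of size $d$ has $\Risk\le1-c\Delta$ and $\Risk\le C\Lambda$.
\end{itemize}
Hence $1-V(d,p)\asymp\Delta$ and $V(d,p)\asymp\Lambda$.
\end{theo}

Table \ref{tab} spells out the theorem. Its first line says that a well chosen pair guarantees the same order of relative reduction as any rule with $p^{\log p}$ nodes.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Sample size & Minimax risk\\
\midrule
$2\le d\le p^{\log p}$ & $1-V\asymp(\log p)^2/p$\\
$p^{\log p}\le d\le p^{\sqrt p}$ & $1-V\asymp(\log d/\log p)^2/p$\\
$p^{\sqrt p}\le d\le 2^p$ & $V\asymp\sqrt p\,\log(2p/\log d)/\log d$\\
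$d\ge2^p$ & $V\asymp d^{-1/p}/\sqrt p$\\
\bottomrule
\end{tabular}
\caption{The four regimes of Theorem \ref{main}, for large $p$.}\label{tab}
\end{table}

Earlier minimax results for randomized integration of monotone functions keep the dimension fixed. Novak (1992) and Basak, Bect and Vazquez (2022) treat $p=1$. Papageorgiou (1993) gives rates for each $p$, including the nonadaptive variance bound $O(d^{-1-1/p})$, with constants depending on $p$. Such rates do not say when a method starts to improve on independent sampling. In high dimension, deterministic integration of monotone functions is exponentially hard (Hinrichs, Novak and Wo\'zniakowski, 2011). Chattopadhyay, Liu and Panigrahi (2026) solve a different minimax problem for antithetic schemes, arising in cross-validation.

The closest high-dimensional results concern learning and approximation. Bshouty and Tamon (1996) showed that the spectrum of a monotone Boolean function lies mostly below degree $O(\sqrt p)$, and Kunsch (2019) developed this on the continuous cube. Our Lemma \ref{spec} adapts their argument. Random unions of orthants were used as extremal examples by Talagrand (1996) and by Blum, Burch and Langford (1998), and we use them too. These works place the cost of approximation between $\exp(c\sqrt p)$ and $\exp(\sqrt p\,(\log p)^{O(1)})$. For integration rules we show that exactly one factor $\log p$ belongs in the exponent. O'Donnell and Wimmer (2013) proved that a monotone Boolean function has correlation at least $c\log p/\sqrt p$ with a constant, a coordinate or the majority function. Lemma \ref{kkl} is an analogue on the continuous cube, with a different proof.

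Section \ref{sec:lower} presents the lower bounds and Section \ref{sec:upper} the designs that attain them. Section \ref{sec:special} locates the classical constructions, and Section \ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

\section{Limits to Variance Reduction}\label{sec:lower}

\subsection{Covariances That Are Sums of Squares}

We bound the risk from below by drawing the integrand at random. For kernels, $A\succeq B$ means that $A-B$ is positive semidefinite, and all products and powers are pointwise. Write $\nu(D)$ for the expected number of nodes in $D$. By unbiasedness, $\nu(D)>0$ when $D$ has positive volume.

\begin{lemm}\label{rank}
Let $F$ be a random element of $\M$ that is constant on the cells of a fixed finite partition, and let $\Gamma(x,y)=\Cov(F(x),F(y))$. Suppose that $\Gamma\succeq\sum_nR_n^2$, where the $R_n$ are positive semidefinite, constant on pairs of cells, and zero outside $D\times D$. Then every rule satisfies
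\[
\sup_{f\in\M}\Var\,\Ih_d(f)\ge\frac1{\nu(D)}\sum_n\Big(\int R_n(x,x)\,dx\Big)^2-\sum_n\iint R_n(x,y)^2\,dx\,dy .
\]
\end{lemm}

The matrix inequality behind this lemma is that of Vyb\'iral (2020). Krieg and Vyb\'iral (2023) applied it to deterministic integration with kernels that are sums of squares.

\subsection{Random Monotone Integrands}

Let $s(x)=\{j:x_j>1/2\}$ and $q(x)=|s(x)|/p$. We scatter $2w$-tuples of coordinates according to a Poisson process and set $F(x)=1$ when $s(x)$ contains one of them. The covariance of $F$ is a sum of squares. Applying Lemma \ref{rank} to this sum directly would require $w$ of order $\log d$ to make the double integral small. Instead we remove the terms of degree below $k$ inside each square. This barely changes the diagonal, but it reduces the double integral to at most $(2k/p)^k$, and so allows $w$ of order $K+\log 2p$.

\begin{lemm}\label{dnf}
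Let $k\ge1$ and $w\ge8k$ be integers and let $q_0>0$. Let $D=\{x:a\le q(x)\le b\}$ be nonempty, with $1/4\le a\le b\le3/4$. Put
\[
\lambda(x)=(\log2)\Big(\frac{q(x)}{q_0}\Big)^{2w},\qquad
\alpha_n(x)=e^{-\lambda(x)}\frac{\lambda(x)^{n/2}}{\sqrt{n!}} .
\]
Then every rule of size $d$ satisfies
\begin{equation}\label{dnfbound}
\Risk\ge\frac{4d}{\nu(D)}\big(1-e^{-w/32}\big)^2\sum_{n\ge1}\Big(\int_D\alpha_n\Big)^2-d\Big(\frac{2k}p\Big)^k .
\end{equation}
\end{lemm}

When $K$ is at most a small multiple of $p$, a wide band $D$ gives the first bound of Theorem \ref{main}(a), and a narrow band containing few nodes gives the second. For larger $K$ we use one layer of a regular grid.

\section{Optimal Designs}\label{sec:upper}

\subsection{Binary Digits}

Write $x_j=\sum_{\ell\ge1}2^{-\ell}(1+\varepsilon_{j\ell})/2$. Under the uniform law the digits $\varepsilon_a$, $a=(j,\ell)$, are independent signs, and $f\in\M$ is nondecreasing in each of them. The Walsh functions $\varepsilon_S=\prod_{a\in S}\varepsilon_a$, for finite $S$, form an orthonormal basis. Let $\hat f(S)=\E[f\varepsilon_S]$ and $\hat f(a)=\hat f(\{a\})$. Let $\ell_j(S)$ be the largest $\ell$ with $(j,\ell)\in S$, or $0$ if there is none, and put $\mu(S)=\sum_j\ell_j(S)$. Finally, let
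\[
\psi_\ell=\mathbb I_{(1-2^{-\ell},1]}-\mathbb I_{[0,2^{-\ell})},\qquad
\psi=\sum_{\ell\ge1}\psi_\ell,\qquad
Z=\frac1{\sqrt p}\sum_{j=1}^p\psi(x_j).
\]
The function $\psi$ has mean zero and finite moments of all orders.

\begin{lemm}\label{oned}
Let $u:[0,1]\to[0,1]$ be nondecreasing, and let $E_\ell u$ be its conditional mean given the first $\ell$ digits. For $\ell\ge1$,
\[
\|E_\ell u-E_{\ell-1}u\|_2^2\le\int u\,\varepsilon_\ell\le\int u\,\psi_\ell\le2^{-\ell}\big(u(1)-u(0)\big).
\]
\end{lemm}

\subsection{A New Antithetic Pair}

The next lemma rests on the hypercontractive argument of Kahn, Kalai and Linial (1988) and Talagrand (1994), applied to digits as in Bourgain et al.\ (1992). We localize that argument to a set on which $Z$ is bounded, because a sampling density needs a bounded statistic.

\begin{lemm}\label{kkl}
There is a function $h:[0,1]^p\to[-1,1]$ with $\E h=0$ and the following property. If $f\in\M$ has $\Var f\ge1/8$ and $\sup_a\hat f(a)\le(2p)^{-1/4}$, then
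\[
\min\{\E[fh],\,\E[fZ]\}\ge c\,\frac{\log2p}{\sqrt p}.
\]
\end{lemm}

The proof gives $h$ explicitly.

\begin{prop}\label{pair}
With probability $1/2$ let $(\mathbf X_1,\mathbf X_2)=(\mathbf U,\mathbf 1-\mathbf U)$, and otherwise draw $(\mathbf X_1,\mathbf X_2)$ from the density $1-h(x)h(y)$. This design has $\Risk\le1-c(\log2p)^2/p$.
\end{prop}

The reflection deals with integrands that have an influential digit. The second component deals with the others.

\subsection{Digital Nets}

For larger samples we use random digital nets (see Dick and Pillichshammer, 2010), conditioned to integrate a chosen family of Walsh functions exactly. The following lemma is a standard computation.

\begin{lemm}\label{net}
Let $n=2^m$, and let $\mathcal S$ be a family of at most $\delta n$ nonempty finite sets of digits, where $\delta<1$. There is a design of size $n$ such that, for all $f\in L^2$,
\[
n\,\Var\,\Ih_n(f)\le\frac1{1-\delta}\sum_{S\notin\mathcal S,\ S\ne\emptyset}\hat f(S)^2 .
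\]
\end{lemm}

\begin{lemm}\label{spec}
If $f\in\M$ and $L\ge C\log 2p$ is an integer, then
\[
\tau_L(f):=\sum_{\mu(S)>L}\hat f(S)^2\le\min\Big\{\frac{C\sqrt p}L,\ \frac14-c\min\Big(1,\frac{L^2}p\Big)\Big\}.
\]
\end{lemm}

These two lemmas suffice while $d$ is at most exponential in $p$. Beyond that range we stratify the cube into boxes that shrink toward its faces, and place nets in each box.

\begin{prop}\label{large}
There are universal constants $C_0,C_1$ such that, whenever $d\ge C_0^{\,p}$, some design of size $d$ has $\Risk\le C_1d^{-1/p}/\sqrt p$.
\end{prop}

\section{Special Cases}\label{sec:special}

\subsection{Independent Replications}

\begin{prop}\label{indep}
A design whose $p$ columns are independent has $\Risk\ge1-(d-1)/p$.
\end{prop}

This covers the classical pair and independent replications of any of the vectors in Casarin et al.\ (2021). When $d=o((\log p)^2)$, all of them fall short of the best guaranteed reduction by an unbounded factor. Dependence between coordinates is then necessary.

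\subsection{Latin Hypercubes and Orthogonal Arrays}

\begin{prop}\label{lh}
If $p\ge C$ and $d\ge p^2$, the ordinary Latin hypercube has $\Risk\le1-c(\log p)^2/p$.
\end{prop}

The Latin hypercube therefore attains the optimal order of reduction for $p^2\le d\le p^{\log p}$. In this range, no orthogonal array or net improves its guarantee on $\M$ by more than a constant factor.

\subsection{Removing a Fixed Fraction of the Variance}

\begin{coro}\label{half}
Fix $0<\eta<1$, and let $d_\eta(p)$ be the least $d\ge2$ with $V(d,p)\le\eta$. For large $p$, the ratio $\log d_\eta(p)/(\sqrt p\log p)$ lies between two positive constants depending only on $\eta$.
\end{coro}

\section{Discussion}\label{sec:disc}

Theorem \ref{main} measures what monotonicity alone is worth to an unbiased linear method. In high dimension and at polynomial sample sizes it is worth a relative reduction of order $(\log p)^2/p$. The much larger reductions seen in applications must therefore come from further structure, such as a low superposition dimension. Unequal or negative weights change neither the order of $V$ nor that of $1-V$.

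The constants we obtain are far from sharp, and the designs are meant to establish the orders. The theorem does not cover methods whose nodes or weights depend on observed values of $f$. Adaptive methods are known to converge faster when $p=1$ (Novak, 1992), and we do not know whether they can halve the worst-case variance with $\exp(O(\sqrt p))$ evaluations. We also leave open the best guarantee of independent replications when $d<p^2$.

\appendix
\section{Proofs}

Put $B(k)=\binom{p+k}k$, so that $B(K-1)<d\le B(K)$. For $k\ge1$ we use
\begin{equation}\label{binom}
\Big(1+\frac pk\Big)^k\le B(k)\le e^k\Big(1+\frac pk\Big)^k,\qquad
\Big(1+\frac kp\Big)^p\le B(k)\le e^p\Big(1+\frac kp\Big)^p .
\end{equation}
Table \ref{tab} follows from Theorem \ref{main} and these bounds. Note also that for a design the map $f\mapsto\Ih_d(f)$ is a contraction in $L^2$.

\subsection{Proof of Lemma \ref{rank}}
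\begin{proof}
Let $\xi=\sum_iW_i\delta_{\mathbf X_i}-dx$, and take $F$ independent of the rule. Conditionally on $\xi$, the second moment of $\int F\,d\xi$ is at least its variance, which is
\[
\iint\Gamma\,d\xi\,d\xi\ge\sum_n\iint R_n^2\,d\xi\,d\xi .
\]
Averaging over the rule and using unbiasedness gives
\[
\sup_{f\in\M}\Var\,\Ih_d(f)\ge\sum_n\Big(\E\sum_{i,i'}W_iW_{i'}R_n(\mathbf X_i,\mathbf X_{i'})^2-\iint R_n^2\Big).
\]
Fix $n$ and let $N$ be the number of nodes in $D$. The matrix $(R_n(\mathbf X_i,\mathbf X_{i'}))$ is the Gram matrix of vectors $v_i$, at most $N$ of which are nonzero. The symmetric matrix $A=\sum_iW_iv_iv_i^T$ has rank at most $N$, so $(\mathrm{tr}A)^2\le N\,\mathrm{tr}(AA^T)$. By Cauchy--Schwarz,
\[
(\E\,\mathrm{tr}A)^2\le\nu(D)\,\E\,\mathrm{tr}(AA^T).
\]
Here $\mathrm{tr}(AA^T)$ is the double sum above, and $\E\,\mathrm{tr}A=\int R_n(x,x)\,dx$ by unbiasedness.
\end{proof}

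\subsection{Proof of Lemma \ref{dnf}}
\begin{proof}
Attach to each tuple in $\{1,\dots,p\}^{2w}$ an independent Poisson count with mean $(\log2)(pq_0)^{-2w}$. For $x\in D$, let $F(x)=1$ if some tuple with positive count has all its entries in $s(x)$, and let $F(x)=0$ otherwise. Put $F=0$ where $q<a$ and $F=1$ where $q>b$. Then $F\in\M$, and $\Gamma$ vanishes outside $D\times D$. All kernels below are defined on $D\times D$ and extended by zero.

Write $q=q(x)$, $q'=q(y)$ and $g(x,y)=|s(x)\cap s(y)|/(p\sqrt{qq'})$. The tuples inside $s(x)$ have total mean $\lambda(x)$, and those inside $s(x)\cap s(y)$ have total mean $\sqrt{\lambda(x)\lambda(y)}\,g^{2w}$. Therefore
\[
\Gamma=e^{-\lambda(x)-\lambda(y)}\Big(e^{\sqrt{\lambda(x)\lambda(y)}\,g^{2w}}-1\Big)=\sum_{n\ge1}G_n^2,\qquad
G_n=\sqrt{\alpha_n(x)\alpha_n(y)}\;g^{nw}.
\]
Let $\varrho(x,y)\in[-1,1]$ be the empirical correlation of the indicator vectors of $s(x)$ and $s(y)$. It is a positive semidefinite kernel with $\varrho(x,x)=1$, and
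\[
g=\sqrt{qq'}+\sqrt{(1-q)(1-q')}\,\varrho .
\]
Expand $g^{nw}$ and keep the powers of $\varrho$ of order at least $k$:
\[
R_n=\sqrt{\alpha_n(x)\alpha_n(y)}\sum_{i=k}^{nw}\binom{nw}i(qq')^{(nw-i)/2}\big((1-q)(1-q')\big)^{i/2}\varrho^i .
\]
By Schur's product theorem, $R_n$ and $G_n-R_n$ are positive semidefinite, and so is $G_n^2-R_n^2=(G_n-R_n)(G_n+R_n)$. Thus $\Gamma\succeq\sum_nR_n^2$.

Since $1-q\ge1/4$ and $k\le w/8$, Hoeffding's inequality gives
\[
R_n(x,x)=\alpha_n(x)\,\Prob\big(\mathrm{Bin}(nw,1-q)\ge k\big)\ge\big(1-e^{-w/32}\big)\alpha_n(x).
\]
Next, $\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le1$ gives $R_n^2\le\alpha_n(x)\alpha_n(y)\varrho^{2k}$. Moreover,
\begin{equation}\label{alphanorm}
\sum_{n\ge1}\alpha_n^2=e^{-\lambda}(1-e^{-\lambda})=\tfrac14-\big(e^{-\lambda}-\tfrac12\big)^2 .
\end{equation}
Hence $\sum_nR_n^2\le\varrho^{2k}/4$ by Cauchy--Schwarz.

Fix $x\in D$, and let $v$ be the unit vector obtained by centering and normalizing the indicator of $s(x)$. Then
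\[
\varrho(x,y)=\frac{\sum_jv_j\,\mathrm{sign}(y_j-1/2)}{2\sqrt{pq'(1-q')}},\qquad q'(1-q')\ge\frac3{16}.
\]
The $2k$-th moment of the numerator is at most the Gaussian moment $(2k-1)!!\le k^k$. So $\iint_{D\times D}\varrho^{2k}\le(4k/3p)^k$, and Lemma \ref{rank} yields \eqref{dnfbound}.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}
\begin{proof}
Let $c_0>0$ be a sufficiently small universal constant. Suppose first that $K\le c_0p$, so that $p\ge1/c_0$. Take $k=4K$. By \eqref{binom},
\begin{equation}\label{small}
d\Big(\frac{2k}p\Big)^k\le\Big(\frac{6p}K\Big)^K\Big(\frac{8K}p\Big)^{4K}\le\Big(\frac Kp\Big)^{2K}\le p^{-2}.
\end{equation}
The last step holds because $t\log(p/t)$ increases on $[1,p/e]$.

\emph{A wide band.} In Lemma \ref{dnf} take $[a,b]=[1/4,3/4]$, $q_0=1/2$ and $w=32(K+\lceil\log p\rceil)$. Regard $\alpha=(\alpha_n)_{n\ge1}\in\ell^2$ as a function of $u=\log\lambda$, and let $u_0=\log\log2$. Since $d\alpha_n/du=(n/2-\lambda)\alpha_n$,
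\[
\|d\alpha/du\|^2\le e^{-\lambda}(\lambda+\lambda^2)/4\le1 .
\]
The function $e^{-\lambda}$ is also $1$-Lipschitz in $u$, so \eqref{alphanorm} gives $\|\alpha(u)\|^2\ge\frac14-(u-u_0)^2$ and $\|\alpha(u_0)\|^2=\frac14$. For $A=\alpha\,\mathbb I_D$, evaluated at a uniform point,
\[
\|\E A\|^2\ge\E\|A\|^2-\E\|A-\alpha(u_0)\|^2\ge\tfrac14-2\E\big[(u-u_0)^2\mathbb I_D\big]-\tfrac12\Prob(D^c).
\]
On $D$ we have $|u-u_0|=2w|\log2q|\le8w|q-\frac12|$. Also $\Var\,q=1/(4p)$, so $\Prob(D^c)\le4/p$. Thus
\[
\sum_n\Big(\int_D\alpha_n\Big)^2=\|\E A\|^2\ge\frac14-\frac{34w^2}p .
\]
As $\nu(D)\le d$ and $e^{-w/32}\le1/p$, \eqref{dnfbound} and \eqref{small} give $\Risk\ge1-Cw^2/p$. Together with $\Risk\ge0$, this is the first bound.

\emph{A narrow band.} Now take $w=32\max(K,\lceil\sqrt p\,\rceil)$ and $m=\lceil p/w\rceil$. Each value of $|s(x)|$ within $\sqrt p$ of $p/2$ has probability at least $c/\sqrt p$. These values contain at least $\sqrt p/m$ disjoint runs of $m$ consecutive integers. One run therefore defines a band $D$ with $\nu(D)\le dm/\sqrt p$.

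Let $q_0\ge1/3$ be the least value of $q$ on $D$. Since $m-1\le p/w$, we have $\log2\le\lambda\le e^6\log2$ on $D$. Hence $\alpha_1\ge c$ on $D$, and $\int_D\alpha_1\ge cm/\sqrt p$. For $c_0$ small enough, \eqref{dnfbound} and \eqref{small} give
\[
\Risk\ge\frac{cm}{\sqrt p}-p^{-2}\ge\frac{cm}{2\sqrt p}\ge\frac{c\sqrt p}{2w},
\]
which is the second bound.

\emph{The case $K>c_0p$.} Here $\Delta\ge c_0$, so the first bound is trivial. Let $b=\lceil(2d)^{1/p}\rceil$; by \eqref{binom}, $b\le CK/p$. Split the cube into $b^p$ equal cells, and group the cells into layers by the sum of their indices. This sum has variance at most $pb^2/12$. By Chebyshev's inequality, some $3b\sqrt p$ or fewer layers have total volume at least $11/12$. So the layers of volume at least $1/(12b\sqrt p)$ have total volume at least $2/3$, and one of them, $D$, has $\nu(D)\le\frac32d|D|$.

Let $F$ be $0$ below this layer, $1$ above it, and an independent fair bit on each of its cells. Then $F\in\M$ and $\Gamma=R^2$, where $R=1/2$ on pairs of points in the same cell of $D$ and $R=0$ elsewhere. Lemma \ref{rank} gives
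\[
\Risk\ge\frac{d|D|^2}{\nu(D)}-\frac{d|D|}{b^p}\ge\frac{|D|}6\ge\frac1{72b\sqrt p}\ge\frac{c\sqrt p}K.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{oned}}
\begin{proof}
Let $n=2^\ell$, let $u_1\le\dots\le u_n$ be the means of $u$ on the dyadic intervals of length $1/n$, and let $\delta_i=u_{2i}-u_{2i-1}\in[0,1]$. The first three quantities in the statement equal $\sum_i\delta_i^2/(2n)$, $\sum_i\delta_i/n$ and $(u_n-u_1)/n$.
\end{proof}

\subsection{Proof of Lemma \ref{kkl}}
\begin{proof}
Let $\sigma^2=\int\psi^2$, $r=20\sigma$ and $\chi(z)=(1-|z|/r)_+$. Put
\[
\chi_j=\chi\big(Z-\psi(x_j)/\sqrt p\big),\qquad H=\frac1{\sqrt p}\sum_j\chi_j\,\psi(x_j).
\]
The factor $\chi_j$ does not depend on $x_j$, and $|\chi(Z)-\chi_j|\le|\psi(x_j)|/(r\sqrt p)$.

\emph{Localization.} Define
\[
D_ag=\tfrac12\big(g|_{\varepsilon_a=1}-g|_{\varepsilon_a=-1}\big),\qquad
\|g\|_*^2=\sum_S\frac{\hat g(S)^2}{|S|+1},
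\]
so that $\Var g=\sum_a\|D_ag\|_*^2$ for every $g\in L^2$. Take $g=(f-\E f)\chi(Z)$. Since $\|1-\chi(Z)\|_2\le\sigma/r$, we have $\sqrt{\Var g}\ge8^{-1/2}-\sigma/r$.

Let $g_j=(f-\E f)(\chi(Z)-\chi_j)$. Then $D_{j\ell}g=\chi_jD_{j\ell}f+D_{j\ell}g_j$, and
\[
\sum_{j,\ell}\|D_{j\ell}g_j\|_*^2\le\sum_j\|g_j\|_2^2\le\sigma^2/r^2 .
\]
By the triangle inequality,
\begin{equation}\label{loc}
\Big(\sum_{j,\ell}\|\chi_jD_{j\ell}f\|_*^2\Big)^{1/2}\ge8^{-1/2}-\frac{2\sigma}r\ge\frac14 .
\end{equation}

\emph{Hypercontractivity.} The inequality of Bonami (1970) states that $\sum_S3^{-|S|}\hat u(S)^2\le\|u\|_{4/3}^2$. Apply it to $u=\chi_jD_{j\ell}f$, which satisfies $0\le u\le1$ and $\E u\le\hat f(j,\ell)\le(2p)^{-1/4}$. Splitting the sum at $|S|=t$, where $t=\frac1{16}\log_3 2p$, we get
\[
\|u\|_*^2\le3^t(\E u)^{3/2}+\frac{\E u}t\le\frac{C\,\E u}{\log2p}.
\]
With \eqref{loc}, this gives $\sum_{j,\ell}\E[\chi_jD_{j\ell}f]\ge c\log2p$. Now apply Lemma \ref{oned} in the variable $x_j$. It shows that $\int f\psi(x_j)\,dx_j\ge\sum_\ell\int D_{j\ell}f\,dx_j\ge0$. Since $0\le\chi_j\le1$,
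\begin{equation}\label{corr}
\E[fZ]\ge\E[fH]\ge\frac1{\sqrt p}\sum_{j,\ell}\E[\chi_jD_{j\ell}f]\ge\frac{c\log2p}{\sqrt p}.
\end{equation}

\emph{Truncation.} Let $Y=p^{-1}\sum_j\psi(x_j)^2$, which has mean $\sigma^2$ and variance at most $C/p$. We have $\E H=0$ and $|H|\le|Z|\chi(Z)+Y/r\le r+Y/r$. For $T>0$, let $\tilde H$ be $H$ truncated to $[-M,M]$, where $M=r+(\sigma^2+T)/r$. Then
\[
\E|H-\tilde H|\le\frac{\E(Y-\sigma^2-T)_+}r\le\frac{\Var Y}{rT}\le\frac C{Tp}.
\]
Fix a universal $T$ for which this is at most half the right side of \eqref{corr}. The function $h=(\tilde H-\E\tilde H)/(2M)$ then has the required properties.
\end{proof}

\subsection{Proof of Proposition \ref{pair}}
\begin{proof}
Under the density $1-h(x)h(y)$ both marginals are uniform and the covariance is $-(\E[fh])^2$.

The reflection flips every digit, so its covariance is $\Phi(-1)$, where $\Phi(\rho)=\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)^2$. For $|\rho|<1$,
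\[
\Phi'(\rho)=\sum_a\E\big[D_af(\varepsilon)\,D_af(\varepsilon')\big],
\]
where the pairs $(\varepsilon_b,\varepsilon'_b)$ are independent pairs of signs with correlation $\rho$. Every term is nonnegative. With $\beta=\hat f(a)$, the Walsh expansion shows that the term of index $a$ is at least $\beta^2-|\rho|\,\E(D_af)^2\ge\beta^2-|\rho|\beta$. Integrating over $[-\beta,0]$ gives $\Phi(-1)\le-\beta^3/2$.

The mixture thus has covariance at most $-\frac14\sup_a\hat f(a)^3-\frac12(\E[fh])^2$. If $\Var f\ge1/8$, this is at most $-c(\log2p)^2/p$, by Lemma \ref{kkl} and because $(2p)^{-3/4}\ge c(\log2p)^2/p$. If $\Var f<1/8$, then $8\Var\,\Ih_2(f)<1/2$. In both cases \eqref{var} gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{net}}
\begin{proof}
For each digit $a$ draw an independent uniform vector $v_a\in\mathbb F_2^m$, and put $v_S=\sum_{a\in S}v_a$. For $S\neq\emptyset$ we have $\Prob(v_S=0)=1/n$. Condition on the event that $v_S\ne0$ for all $S\in\mathcal S$, which has probability at least $1-\delta$.

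Draw independent signs $\zeta_a$, and give the node indexed by $t\in\mathbb F_2^m$ the digits $\zeta_a(-1)^{v_a\cdot t}$. Each node is uniform, and $\Ih_n(\varepsilon_S)=\mathbb I\{v_S=0\}\prod_{a\in S}\zeta_a$. These variables are orthogonal. They vanish for $S\in\mathcal S$, and have second moment at most $1/(n(1-\delta))$ for the other nonempty $S$.
\end{proof}

\subsection{Proof of Lemma \ref{spec}}
\begin{proof}
Applying Lemma \ref{oned} in the variable $x_j$ gives $\sum_{S:\,\ell_j(S)=\ell}\hat f(S)^2\le\E[f\psi_\ell(x_j)]$. With $\Psi_\ell=\sum_j\psi_\ell(x_j)$, it follows that
\[
L\,\tau_L(f)\le\sum_S\mu(S)\hat f(S)^2\le\sum_{\ell\ge1}\ell\,\E[f\Psi_\ell].
\]
The function $\Psi_\ell$ has norm $\sqrt{2p}\,2^{-\ell/2}$ and is a combination of Walsh functions with $0<\mu(S)\le\ell$. Let $W=\Var f-\tau_L(f)$. Then $\E[f\Psi_\ell]\le\sqrt{2pW}\,2^{-\ell/2}$ for $\ell\le L$, and $\E[f\Psi_\ell]\le\sqrt p\,2^{-\ell/2}$ for all $\ell$. For $L\ge2\log_2p$ we obtain
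\[
L\,\tau_L(f)\le C\sqrt{pW}+C\sqrt p\,2^{-L/4}\le C\big(\sqrt{pW}+1\big).
\]
This gives the first bound. The second is clear if $\tau_L(f)\le1/8$. Otherwise, once $L$ exceeds a universal constant, the display gives $W\ge cL^2/p$, and $\tau_L(f)\le\frac14-W$.
\end{proof}

\subsection{Proof of Proposition \ref{large}}
\begin{proof}
For $p=1$, draw one point independently from each of $d$ equal intervals. The oscillations of $f$ on these intervals sum to at most $1$, so $\Risk\le1/d$.

Let $p\ge2$. By mollification and continuity in $L^2$, we may assume that $f$ is smooth. Partition $(0,1)$, up to endpoints, into the intervals $(2^{-i-1},2^{-i})$, $i\ge1$, and their reflections. For a product $Q$ of such intervals, with side lengths $t_1,\dots,t_p$, put
\[
T_Q=\frac1{|Q|}\int_Q\sum_jt_j\,\partial_jf .
\]

\emph{One box.} Rescale $Q$ to the unit cube. Let $n=2^m\ge16^p$ and $\ell_0=\lfloor m/p\rfloor-4$. Let $\mathcal S$ consist of the nonempty $S$ with $\sum_j(\ell_j(S)-\ell_0)_+\le p$. Then $|\mathcal S|\le2^{p\ell_0+p}B(p)\le n/2$. By Markov's inequality and Lemma \ref{oned}, the Walsh mass outside $\mathcal S\cup\{\emptyset\}$ is at most
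\[
\frac1p\sum_{\ell>\ell_0}(\ell-\ell_0)2^{-\ell}\,T_Q\le\frac{Cn^{-1/p}T_Q}p .
\]
Lemma \ref{net} gives $n$ uniform points in $Q$ over which the sum of $f$ has variance at most $Cn^{1-1/p}T_Q/p$.

\emph{The design.} In each box $Q$, use one independent net for each term $2^m\ge16^p$ in the binary expansion of $\lfloor d|Q|\rfloor$. The number of points used falls short of $d|Q|$ by some
\[
0\le e_Q\le\min(d|Q|,16^p)\le16^p(d|Q|)^{1/4}.
\]
The total $d_0=\sum_Qe_Q$ is an integer, and $d_0\le C^pd^{1/4}$. Add $d_0$ independent points, each uniform in a box chosen with probability $e_Q/d_0$. This defines a design of size $d$. Summing a geometric series in each box, we obtain
\begin{equation}\label{whit}
d\,\Var\,\Ih_d(f)\le\frac{Cd^{-1/p}}p\sum_Q|Q|^{1-1/p}T_Q+C^pd^{-3/4}.
\end{equation}

\emph{The sum over boxes.} Let $\omega(t)=t(1-t)$ and $G(x)=\prod_i\omega(x_i)^{-1/p}$. On $Q$ we have $t_j/2\le\omega(x_j)\le2t_j$. Since $\omega^{1-1/p}$ vanishes at $0$ and $1$, integration by parts gives
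\[
\sum_Q|Q|^{1-1/p}T_Q\le4\int G\sum_j\omega(x_j)\,\partial_jf
=4\Big(1-\frac1p\Big)\int fG\sum_j(2x_j-1).
\]
Under the probability density proportional to $G$, the variables $2x_j-1$ are independent, symmetric and bounded by $1$. The right side is therefore at most $4\sqrt p\int G$. By Jensen's inequality, $\int G=(\int\omega^{-1/p})^p\le(\int\omega^{-1/2})^2=\pi^2$.

So the first term of \eqref{whit} is at most $Cd^{-1/p}/\sqrt p$. The second is at most $C^pd^{-1/4}d^{-1/p}$, which is at most $d^{-1/p}/\sqrt p$ when $d\ge C_0^{\,p}$ and $C_0$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}
\begin{proof}
Let $C_2=\max(1,C_0,2C_1)$. If $K>C_2p$, then \eqref{binom} gives $d>B(K-1)\ge(K/p)^p$. Proposition \ref{large} yields $\Risk\le C_1\sqrt p/K\le1/2$, which proves both bounds.

Suppose next that $C_3\log2p\le K\le C_2p$, with $C_3$ a large constant. Let $L=\lfloor\gamma K\rfloor$, where $0<\gamma<1$. By \eqref{binom},
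\[
\log\big(2^LB(L)\big)\le\gamma K\Big(\log\frac{2e}\gamma+\log\Big(1+\frac pK\Big)\Big),\qquad
\log d\ge\frac K2\log\Big(1+\frac pK\Big).
\]
Since $p/K\ge1/C_2$, a small universal $\gamma$ ensures that $2^LB(L)\le d^{1/4}$. There are at most $2^LB(L)$ sets $S$ with $0<\mu(S)\le L$. Apply Lemma \ref{net} to this family, with $n$ the power of two in $[\sqrt d,2\sqrt d)$ and $\delta=d^{-1/4}\le2^{-L}$. Take $\lfloor d/n\rfloor$ independent copies of the net, and complete the sample with independent uniform points. Then
\[
d\,\Var\,\Ih_d(f)\le\frac{\tau_L(f)}{1-\delta}+\frac n{4d}\le\tau_L(f)+2^{-L}.
\]
For $C_3$ large, Lemma \ref{spec} applies. The term $2^{-L}$ is then smaller than $\sqrt p/L$ and than half the quantity $c\min(1,L^2/p)$ in that lemma. As $L\asymp K+\log2p$, both bounds follow.

Finally, let $K<C_3\log2p$. Then $\Lambda\ge c$ and $\Delta\le C(\log2p)^2/p$. Take $\lfloor d/2\rfloor$ independent copies of the pair in Proposition \ref{pair}, and one more uniform point if $d$ is odd. At least two thirds of the points are paired, so $\Risk\le1-c(\log2p)^2/p$.
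\end{proof}

\subsection{Proof of Proposition \ref{indep}}
\begin{proof}
Let $t=1-2^{-1/p}$ and $f=\mathbb I\{\min_jx_j>t\}$, so that $\E f=1/2$. In each column, two given entries both exceed $t$ with probability at least $1-2t$. Since $2^{1/p}-1\le1/p$,
\[
\E[f(\mathbf X_1)f(\mathbf X_2)]\ge(1-2t)^p=\tfrac14\big(1-(2^{1/p}-1)^2\big)^p\ge\tfrac14\big(1-\tfrac1p\big).
\]
Now use \eqref{var}.
\end{proof}

\subsection{Proof of Proposition \ref{lh}}
\begin{proof}
Let $f=\sum_Jf_J$ be the ANOVA decomposition, and let $P$ average over the cells of side $1/d$. In each column of a Latin hypercube, two entries have density $d/(d-1)$ on pairs of distinct intervals. Hence
\[
d\,\Var\,\Ih_d(f)=\Var f+(d-1)\sum_{J\ne\emptyset}\Big(\frac{-1}{d-1}\Big)^{|J|}\|Pf_J\|_2^2 .
\]
The terms with $|J|\ge2$ contribute at most $1/(4(d-1))$. Each main effect $f_j$ is monotone with oscillation at most $1$, so $\|f_j-Pf_j\|_2^2\le1/(4d)$. For $d\ge p^2$ this gives
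\[
d\,\Var\,\Ih_d(f)\le\Var f-\sum_j\|f_j\|_2^2+\frac1p .
\]
The claim follows for large $p$ if $\Var f<1/8$. Otherwise, note that $\sum_j\|f_j\|_2^2$ is at least $\sup_a\hat f(a)^2$ and at least $(\E[fZ])^2/\int\psi^2$. By Lemma \ref{kkl}, it is at least $c(\log p)^2/p$.
\end{proof}

\subsection{Proof of Corollary \ref{half}}
\begin{proof}
By Theorem \ref{main}, for large $p$ the inequality $V(d,p)\le\eta$ requires $K\ge c\sqrt{(1-\eta)p}$, and it holds once $K\ge C\sqrt p/\eta$. By \eqref{binom}, $\log B(k)$ has order $\sqrt p\log p$ when $k$ has order $\sqrt p$.
\end{proof}

\section*{References}
\begin{description}\small
\item Basak, S., Bect, J. and Vazquez, E. (2022). Integration of bounded monotone functions: revisiting the nonsequential case, with a focus on unbiased Monte Carlo (randomized) methods. Preprint.
\item Blum, A., Burch, C. and Langford, J. (1998). On learning monotone Boolean functions. \emph{Proc. 39th FOCS}, 408--415.
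\item Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 335--402.
\item Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y. and Linial, N. (1992). The influence of variables in product spaces. \emph{Israel J. Math.} 77, 55--64.
\item Bshouty, N. H. and Tamon, C. (1996). On the Fourier spectrum of monotone functions. \emph{J. ACM} 43, 747--770.
\item Casarin, R., Craiu, R. V., Frattarolo, L. and Robert, C. P. (2021). Living on the edge: an unified approach to antithetic sampling. arXiv:2110.15124.
\item Chattopadhyay, S., Liu, S. and Panigrahi, S. (2026). On the optimality of antithetic randomization for cross-validation. arXiv:2608.08089.
\item Craiu, R. V. and Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. \emph{Ann. Statist.} 33, 661--697.
\item Dick, J. and Pillichshammer, F. (2010). \emph{Digital Nets and Sequences}. Cambridge University Press.
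\item Hammersley, J. M. and Morton, K. W. (1956). A new Monte Carlo technique: antithetic variates. \emph{Proc. Cambridge Philos. Soc.} 52, 449--475.
\item Hinrichs, A., Novak, E. and Wo\'zniakowski, H. (2011). The curse of dimensionality for the class of monotone functions and for the class of convex functions. \emph{J. Approx. Theory} 163, 955--965.
\item Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. \emph{Proc. 29th FOCS}, 68--80.
\item Krieg, D. and Vyb\'iral, J. (2023). New lower bounds for the integration of periodic functions. \emph{J. Fourier Anal. Appl.} 29.
\item Kunsch, R. J. (2019). The difficulty of Monte Carlo approximation of multivariate monotone functions. \emph{J. Approx. Theory} 241, 33--56.
\item McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 239--245.
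\item Novak, E. (1992). Quadrature formulas for monotone functions. \emph{Proc. Amer. Math. Soc.} 115, 59--68.
\item O'Donnell, R. and Wimmer, K. (2013). KKL, Kruskal--Katona, and monotone nets. \emph{SIAM J. Comput.} 42, 2375--2399.
\item Owen, A. B. (2026). Randomized quasi-Monte Carlo integration. arXiv:2608.17143.
\item Papageorgiou, A. (1993). Integration of monotone functions of several variables. \emph{J. Complexity} 9, 252--268.
\item Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Ann. Probab.} 22, 1576--1587.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.
\item Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368, 107140.
\end{description}

\end{document}
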